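# On Auditing the Fairness of a Classifier from Its Private Release without a Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what one output-perturbed release of a linear classifier reveals about the fairness of the non-private model, when no prior is placed on that model. Call an example borderline if its angular margin under the *released* model is within $t$ noise standard deviations of zero. Let $B$ be the mass of borderline examples, and let $H$ be the unobserved mass of the other examples on which the two models disagree. We prove that $\mathbf E[H/(H+B)]\le 2\Phi(-t)$ for every model, population and dimension, and that equality can hold. This yields confidence intervals for group fairness whose worst-case expected length is optimal, including the leading constant at small noise and high confidence. It also shows that the Bayesian audit of Emelianov and Perrot is valid for every fixed model, up to a universal factor in its error probability, although the exact posterior interval can have coverage tending to zero.

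## 1 Introduction

The owner of a classifier trained on sensitive data may be unable to show it to a fairness auditor. One solution is to hand over a differentially private copy, obtained by adding Gaussian noise to the weights. The auditor can measure the fairness of this copy, but must draw a conclusion about the original.

Emelianov and Perrot (2024) showed that the effect of this noise on a linear model is governed by its angular margins, independently of the dimension. Their bounds use the margins of the non-private model, which the auditor does not have. To obtain an audit, they put a flat prior on the weights. The original is then a Gaussian perturbation of the release, and the two models can be exchanged in every bound.

The resulting guarantee is a posterior probability. An audited model, however, is chosen by its owner, who may know both the population and the test. We therefore ask: *do the angular margins of the release certify the fairness of every fixed non-private model, and how precisely?*

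**Contributions.** In Section 3, we prove a sharp inequality that bounds the disagreement outside a margin band of the released model by the mass inside that band. In Section 4, we derive a confidence interval for group fairness, and a nearly matching lower bound for every bounded atomless distribution of margins. When the margins have bounded density, the optimal length is of order $\sigma\sqrt{\log(1/\zeta)}$, where $\sigma$ is the noise parameter and $1-\zeta$ the confidence. We identify its leading constant. In Section 5, we show that the exchanged bounds of Emelianov and Perrot fail with probability at most $4\zeta$ for disagreement and $15\zeta$ for group fairness. Section 6 covers multi-class models, pure differential privacy and noisy gradient descent.

### Related Works

**Private releases can be audited.** Besides Emelianov and Perrot (2024), the closest work is that of Mangold et al. (2023), who give the only earlier prior-free certificate that we know for this problem. They bound the distance between the two weight vectors, which leads to a margin band of width proportional to $\sigma\sqrt p$ for $p$ parameters. Our band depends only on $\sigma$, the confidence level and a slack parameter. Kulynych et al. (2023) compute the disagreement between private models from the non-private weights, or estimate it by retraining. We use a single release. Work on deceptive providers, such as Godinot et al. (2026), concerns manipulated answers to queries, a different form of access.

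**Sign errors are sensitive to dependence.** A changed prediction is a sign error in one coordinate of a correlated Gaussian vector. Benjamini and Yekutieli (2005) and Yu and Hoff (2018) control the proportion of sign errors among discoveries, whereas we compare sign errors with *non-discoveries*. Heller and Solari (2024) bound the number of positive parameters, mainly for independent statistics. Grandhi et al. (2019) study tests performed in a fixed order without multiplicity correction. They show that sign errors are controlled under certain dependence assumptions, but not in general. The first step of our proof is a statement of this kind for arbitrary Gaussian correlation.

**Borrowed ideas.** Our main proof combines Gaussian isoperimetry (Sudakov and Tsirelson, 1974; Borell, 1975) with the random ordering used in min-wise hashing (Broder, 1997). The lower bound follows the method of Pratt (1961). One step in Section 5 is modelled on the bound for averaged p-values of Rüschendorf (1982).

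## 2 Setting and Notations

We follow the notation of Emelianov and Perrot (2024). An example consists of features $x\in\mathbb R^p\setminus\{0\}$, a sensitive attribute $s$ and a label $y\in\{-1,1\}$. The population is a distribution $\mathcal D$ over examples. The model $h=h_\theta$ predicts $\hat y(h,x)=1$ if $\theta^\top x\ge0$ and $-1$ otherwise. A constant feature is allowed but not required. The angular margin is
$$\alpha(h,x,y)=y\,\theta^\top x/\|x\|_2 .$$
We write $\Phi$ for the standard normal CDF and $t_\zeta=\Phi^{-1}(1-\zeta)$. All sets and maps are Borel, and $0/0=0$.

**Group fairness.** The values of $(s,y)$ divide the population into $K$ groups with conditional distributions $\mathcal D_1,\dots,\mathcal D_K$. Writing $\mathcal A$ for accuracy, we consider measures
$$\mathcal F_k(h,\mathcal D)=C_k^0+\sum_{k'=1}^K C_k^{k'}\mathcal A(h,\mathcal D_{k'})$$
whose coefficients depend only on the law of $(S,Y)$. These include accuracy parity, demographic parity and equalized odds (Mangold et al., 2023).

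Let $\mu_k=\sum_{k'}|C_k^{k'}|\mathcal D_{k'}$, and assume that its total mass $\Lambda_k$ is positive. Let $G_k(h)$ consist of the examples that $h$ classifies correctly in groups with $C_k^{k'}\ge0$ and incorrectly in the other groups. Then
$$\mathcal F_k(h,\mathcal D)=c_k+\mu_k(G_k(h)),\qquad c_k=C_k^0+\sum_{k'=1}^K\min(C_k^{k'},0).\tag{1}$$

**Privacy.** The released model $h^{\rm priv}$ has weights
$$\theta^{\rm priv}=\theta+\sigma\xi,\qquad \xi\sim\mathcal N(0,\mathbf I_p),$$
where $\sigma>0$ is public and calibrated as in Balle and Wang (2018). The vector $\theta$ is fixed. Probabilities and expectations without a subscript are over $\xi$.

**Audits.** An *audit of level $1-\zeta$* is an interval, computed from $\theta^{\rm priv}$, $\sigma$ and $\mathcal D$, that contains $\mathcal F_k(h_\theta,\mathcal D)$ with probability at least $1-\zeta$ for every $\theta\in\mathbb R^p$.

## 3 Disagreement of Released and Non-Private Models

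We first bound how often the two models disagree. Let $\mu$ be a finite measure on examples that does not depend on $\xi$. For $t\ge0$, define the *borderline mass* and the *hidden disagreement*:
$$
\begin{aligned}
B_t(\mu)&=\mu\{|\alpha(h^{\rm priv},x,y)|\le\sigma t\},\\
H_t(\mu)&=\mu\{|\alpha(h^{\rm priv},x,y)|>\sigma t,\ \hat y(h^{\rm priv},x)\ne\hat y(h,x)\}.
\end{aligned}
$$
The auditor observes $B_t$ but not $H_t$. Our main result says that the former controls the latter. Proofs are collected in Appendix A.

**Theorem 3.1 (Hidden disagreement bound).** *For every $p$, $\theta$, $\mu$ and $t\ge0$,*
$$\mathbf E\left[\frac{H_t(\mu)}{H_t(\mu)+B_t(\mu)}\right]\le2\Phi(-t),\tag{2}$$
*and there is a pair $(\theta,\mu)$ for which equality holds at every $t$. Consequently, for every $\eta>0$,*
$$\mathbf P\left[H_t(\mu)>\eta B_t(\mu)\right]\le2(1+1/\eta)\,\Phi(-t).\tag{3}$$

The right side of (3) equals $\zeta$ at
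$$t_{\zeta,\eta}=\Phi^{-1}\Big(1-\frac{\zeta\eta}{2(1+\eta)}\Big)\le\sqrt{2\log\frac{1+1/\eta}{\zeta}}.$$
Thus, with probability at least $1-\zeta$,
$$\mathbf P_{\mathcal D}\left[\hat y(h^{\rm priv},X)\neq\hat y(h,X)\right]\le(1+\eta)\,B_{t_{\zeta,\eta}}(\mathcal D).$$

For instance, with 99% confidence, the disagreement ratio is at most twice the fraction of released margins within $2.81\sigma$ of zero. Inequality (2) can also certify exact agreement. In a finite population of any size, the probability that all released margins exceed $1.96\sigma$ in absolute value and yet some prediction has changed is at most 5%.

It matters that the bound is relative to $B_t$. Markov's inequality alone gives $H_t(\mathcal D)\le\Phi(-t)/\zeta$ with probability $1-\zeta$, but this quantity does not shrink with $\sigma$. To make it comparable with a small borderline mass $B$, one must take $t$ near $\sqrt{2\log(1/(\zeta B))}$. Theorem 3.1 removes this multiplicity correction.

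The next lemma shows that three features of the theorem are necessary.

**Lemma 3.2.** *Fix $t\geq 0$.*

1. *If the band in $B_t$ and $H_t$ is defined by the margins of $h$ instead of $h^{\rm priv}$, the left side of (2) can be arbitrarily close to $1$.*
2. *The same is true if the released margins keep their individual Gaussian laws but may be coupled arbitrarily.*
3. *For $\eta\le1$, the left side of (3) can equal $1-\Phi(t)^{\lfloor1/\eta\rfloor}$.*

By the first point, the two models do not play symmetric roles, and the inequality holds only for the margins that the auditor can see. By the second, it cannot be derived from per-example probabilities. By the third, the factor $1/\eta$ in (3) has the right order. We now apply the inequality to group fairness.

## 4 Group Fairness of the Non-Private Model

In Section 4.1 we construct an audit, and in Section 4.2 we show that it is close to the shortest possible.

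### 4.1 A Confidence Interval for Group Fairness

If only borderline predictions could differ between the two models, then by (1) the fairness of $h$ would lie between
$$F_t^-=c_k+\mu_k\big(G_k(h^{\rm priv})\cap\{|\alpha(h^{\rm priv},x,y)|>\sigma t\}\big)\quad\text{and}\quad F_t^+=F_t^-+B_t(\mu_k).$$
A proportional enlargement of this range gives a valid audit. To describe its length, let
$$W(t)=\int\Big[\Phi\Big(t-\frac{|\alpha(h,x,y)|}{\sigma}\Big)-\Phi\Big(-t-\frac{|\alpha(h,x,y)|}{\sigma}\Big)\Big]\,d\mu_k .$$

**Theorem 4.1 (Prior-free audit).** *Let $\zeta\in(0,1)$, $\eta>0$ and $t=t_{\zeta,\eta}$. Then*
$$\big[\,F_t^--\eta B_t(\mu_k),\ F_t^++\eta B_t(\mu_k)\,\big]$$
*is an audit of level $1-\zeta$. Its expected length is $(1+2\eta)W(t)$.*

For comparison, consider the bound of Mangold et al. (2023) in the form recalled by Emelianov and Perrot (2024, Theorem 5.4). Evaluated at the release, it gives
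$$|\mathcal F_k(h,\mathcal D)-\mathcal F_k(h^{\rm priv},\mathcal D)|\le B_t(\mu_k),\qquad t=2\sqrt{p\log(2/\zeta)}.$$
At $p=100$ and $\zeta=0.01$ this is $t\approx46$. Using the exact quantile of $\|\xi\|_2$ would give $t\approx11.7$. Theorem 4.1 with $\eta=0.1$ uses $t\approx3.32$ in every dimension.

### 4.2 A Lower Bound on the Length of Audits

Our interval uses only the released margins. The following lower bound applies to all audits, including those that use the full feature distribution.

**Theorem 4.2.** *Let $\zeta<1/2$. Fix a joint law of $(S,Y,\alpha)$ in which $\alpha$ is bounded and has no atom. For every $\epsilon>0$, there are a population with $p=2$ and a model $h$ realizing this law such that every audit of level $1-\zeta$ has expected length at least $W(t_\zeta)-\epsilon$ at $h$.*

The same function $W$ therefore governs both bounds. With $\eta=1/t_\zeta$, the factor $1+2\eta$ tends to $1$ and $t_{\zeta,\eta}-t_\zeta$ tends to $0$ as $\zeta\to0$.

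To make the rate explicit, fix the law of $(S,Y)$. Consider all dimensions, populations and models for which the angular margin has density at most $\kappa$ in each group. Let $\ell^*$ be the infimum of the worst-case expected length over this class, among audits of level $1-\zeta$.

**Corollary 4.3.** *If $t_\zeta\ge1$, then*
$$\ell^*\le2(t_\zeta+7)\Lambda_k\kappa\sigma\qquad\text{and}\qquad\liminf_{\sigma\to0}\frac{\ell^*}{\Lambda_k\kappa\sigma}\ge2t_\zeta .$$
*Hence $\ell^*=(2+o(1))\,\Lambda_k\kappa\sigma\sqrt{2\log(1/\zeta)}$ as $\sigma\to0$ and then $\zeta\to0$.*

The audit that achieves this does not need to know $\kappa$. For strongly convex Lipschitz risk minimization on $n$ examples, $\sigma$ is of order $1/n$ at fixed privacy parameters. At fixed confidence, the length is then of order $1/n$. The bound of Mangold et al. gives $\sqrt p/n$, and the Markov argument of Section 3 gives $\sqrt{\log n}/n$.

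## 5 Coverage of the Bayesian Audit

We return to the exchange of $h$ and $h^{\rm priv}$. Under the flat prior, the posterior of the weights is $\mathcal N(\theta^{\rm priv},\sigma^2\mathbf I_p)$. This posterior can be misleading for a fixed model.

**Lemma 5.1.** *For accuracy parity, there is a sequence of populations and models with $\mathcal F_k(h,\mathcal D)=0$ for which the posterior probability of $\{\mathcal F_k<-0.1\}$ tends to $1$ in probability. In particular, equal-tailed credible intervals of any fixed level have coverage tending to $0$.*

Emelianov and Perrot (2024, Section 6.1) do not use the exact posterior. They use its mean and an upper bound on its variance. Let $a,a'$ be independent copies of $\alpha(h^{\rm priv},X,Y)/\sigma$ under $\mathcal D_{k'}$, and set
$$\mathcal E_{k'}=\mathbf E_{\mathcal D_{k'}}[\Phi(a)],\qquad \mathcal V_{k'}=\mathbf E_{\mathcal D_{k'}}\big[\Phi(\min(a,a'))\,\Phi(-\max(a,a'))\big],$$
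$$\mathcal E=C_k^0+\sum_{k'}C_k^{k'}\mathcal E_{k'},\qquad \mathcal V=\Big(\sum_{k'}|C_k^{k'}|\sqrt{\mathcal V_{k'}}\Big)^2 .$$
The two bounds below are those of their Theorems 4.2 and 5.3, with the models exchanged.

**Theorem 5.2.** *For every $p$, $\mathcal D$, fixed $\theta$ and $\zeta\in(0,1)$:*

1. *With probability at least $1-4\zeta$,*
$$\mathbf P_{\mathcal D}\left[\hat y(h^{\rm priv},X)\ne\hat y(h,X)\right]<\frac1\zeta\,\mathbf E_{\mathcal D}\Big[\Phi\Big(-\frac{|\alpha(h^{\rm priv},X,Y)|}\sigma\Big)\Big].$$
2. *With probability at least $1-15\zeta$,*
$$|\mathcal F_k(h,\mathcal D)-\mathcal E|\le\sqrt{\mathcal V/\zeta}.$$

Their interval thus becomes a prior-free audit once it is widened by a factor $\sqrt{15}<4$. It avoids the failure in Lemma 5.1 because $\mathcal V_{k'}$ is the variance obtained when all margins move together, and this variance dominates a multiple of $B_t^2$.

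## 6 Using the Audit in Other Settings

Appendix A proves (2) for general classifiers driven by Gaussian noise. We draw some consequences here.

### 6.1 Other Models and Noise Distributions

Consider a model that predicts the class with the largest score. Suppose that the difference of any two scores at $x$ is $L_x$-Lipschitz in the parameters. Call $x$ borderline if the two largest released scores differ by at most $L_x\sigma t$, and define $B_t$, $H_t$ and $F_t^\pm$ accordingly.

**Lemma 6.1.** *Inequality (2) and the coverage statement of Theorem 4.1 hold in the following cases.*

1. *The model is multi-class linear, with $L_x=\sqrt2\|x\|_2$ and any number of classes.*
2. *The model is arbitrary, and $h$ is replaced by the plurality vote, which predicts at each $x$ the most likely label under the noise.*
3. *The model is binary linear and the noise is $\sigma Q\xi$, where $Q>0$ is a random scalar independent of $\xi$. Here $2\Phi(-t)$ is replaced by $\mathbf P[|Q\xi_1|>t]$, both in (2) and in the choice of $t$.*

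By the second point, one release bounds its own disagreement with the consensus of all possible releases, without retraining. The third covers the pure differential privacy mechanism of Chaudhuri et al. (2011), whose noise has density proportional to $e^{-\|b\|_2/\sigma}$.

### 6.2 The Noisy GD Mechanism

Emelianov and Perrot (2024) analyze noisy gradient descent through a quadratic, continuous-time approximation. For logistic regression, our audit needs no approximation. Let
$$\widehat{\mathcal L}(\theta)=\frac1n\sum_{i=1}^n\log(1+e^{-y_i\theta^\top x_i})+\frac\lambda2\|\theta\|_2^2,\qquad\|x_i\|_2\le1,\quad\lambda>0.$$
From a fixed starting point, iterate
$$\theta^{(j+1)}=\theta^{(j)}-\beta\big[\nabla\widehat{\mathcal L}(\theta^{(j)})+\sigma\xi^{(j)}\big],$$
with independent standard Gaussian vectors $\xi^{(j)}$ and a step size $0<\beta\le1/(\lambda+1/4)$.

**Lemma 6.2.** *Let $h^{\rm priv}$ be the model after $T$ steps, and let $h$ be the model after $T$ steps without noise. Put $\bar\sigma=\sigma\sqrt{\beta/\lambda}$ and $b=1+\bar\sigma/(20\lambda)$. Define $B_t$ and $H_t$ with $\bar\sigma$ in place of $\sigma$. Then, for all $T$ and $t\ge b$,*
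$$\mathbf E\left[\frac{H_t}{H_t+B_t}\right]\le2\Phi(b-t).$$

The interval of Theorem 4.1 therefore keeps its coverage with noise scale $\bar\sigma$ and threshold $t_{\zeta,\eta}+b$.

### 6.3 Finite Sample Analysis

Suppose that the auditor knows the coefficients $C_k^{k'}$ and holds $n_{k'}$ independent examples from each group, independent of $h$ and $\xi$. Theorem 4.1, applied to the empirical distributions, covers the empirical fairness of $h$. By Hoeffding's inequality for the single model $h$, extending each end of the interval by
$$\sqrt{\frac{\log(2/\zeta')}{2}\sum_{k'}\frac{(C_k^{k'})^2}{n_{k'}}}$$
covers $\mathcal F_k(h,\mathcal D)$ with probability at least $1-\zeta-\zeta'$. This term does not depend on $p$.

## 7 Conclusion and Discussion

The angular margins of a private release certify the fairness of the non-private model without any prior. The underlying reason is that confidently changed predictions rarely outweigh borderline ones. At small noise and high confidence, the resulting audit is as short in arbitrary dimension as any audit can be in the worst two-dimensional case.

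**Limitations and perspectives.** We assume that the noise is drawn honestly. An owner who selects among $N$ draws can multiply the error probability by up to $N$. Theorem 4.2 concerns the worst population with given margins, so particular populations may admit shorter audits. The constants $4$ and $15$ are not optimized, and we have not evaluated the intervals on data. For non-linear models we certify only the plurality vote. Inequality (2) can fail for the original model, as it does for a classifier whose prediction changes when the weights leave a ball of radius $\sigma$ around $\theta$ in high dimension.

## A Proofs

We write $\gamma$ for the standard Gaussian measure on $\mathbb R^d$.

### A.1 Technical Lemmas

The first two lemmas are classical.

**Lemma A.1 (Gaussian isoperimetry; Sudakov and Tsirelson, 1974; Borell, 1975).** *If $C$ contains the closed ball of radius $t$ around every point of $A$, then $\gamma(C)\ge\Phi(\Phi^{-1}(\gamma(A))+t)$.*

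**Lemma A.2 (Neyman–Pearson).** *If an event has probability at least $\Phi(a)$ under $\mathcal N(\theta',\sigma^2\mathbf I)$, then it has probability at least $\Phi(a-\|\theta-\theta'\|_2/\sigma)$ under $\mathcal N(\theta,\sigma^2\mathbf I)$.*

We need isoperimetry in a multiplicative form, which can be summed over disjoint sets.

**Lemma A.3.** *In the setting of Lemma A.1, if $\gamma(C)\le1/2$, then $\gamma(A)\le2\Phi(-t)\,\gamma(C)$.*

*Proof.* The case $\gamma(C)=0$ is immediate. Otherwise write $\gamma(C)=\Phi(a)$ with $a\le0$. Lemma A.1 gives $\gamma(A)\le\Phi(a-t)$. Since $\log\Phi$ is concave, the ratio $\Phi(a-t)/\Phi(a)$ is nondecreasing in $a$. It is therefore at most its value $2\Phi(-t)$ at $a=0$. ∎

### A.2 Proof of Theorem 3.1

We prove a more general statement. In it, $f(w,x)$ is the prediction at $x$ when the noise equals $w$, and $g$ is the classifier being audited.

**Theorem A.4.** *Let $f(w,x)$ and $g(x)$ take values in a finite set, and let $r(w,x)\ge0$, where $w\in\mathbb R^d$. Assume that:*

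- *(i) $f(w',x)=f(w,x)$ whenever $\|w'-w\|_2<r(w,x)$;*
- *(ii) $\gamma\{w:f(w,x)=c\}\le1/2$ for every $x$ and every $c\ne g(x)$.*

*For a finite measure $\mu$ and $t\geq0$, let*
$$B(w)=\mu\{x:r(w,x)\le t\},\qquad H(w)=\mu\{x:r(w,x)>t,\ f(w,x)\ne g(x)\}.$$
*Then $\int\frac{H}{H+B}\,d\gamma\le2\Phi(-t)$.*

*Proof.* The ratio is unchanged when $\mu$ is rescaled, so we may assume that $\mu$ is a probability measure.

**A fixed sequence of examples.** Fix $x_1,x_2,\dots$. For $j\ge1$ and $c\ne g(x_j)$, define
$$
\begin{aligned}
C_{j,c}&=\{w: f(w,x_i)=g(x_i)\text{ for all }i<j,\ f(w,x_j)=c\},\\
A_{j,c}&=\{w\in C_{j,c}: r(w,x_i)>t\text{ for all }i\le j\}.
\end{aligned}
$$
The sets $C_{j,c}$ are disjoint, because $(j,c)$ records the position and the label of the first disagreement. By (ii), each has measure at most $1/2$. By (i), $C_{j,c}$ contains the closed ball of radius $t$ around every point of $A_{j,c}$. Lemma A.3 gives
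$$\gamma\Big(\bigcup_{j,c}A_{j,c}\Big)\le2\Phi(-t)\sum_{j,c}\gamma(C_{j,c})\le2\Phi(-t).\tag{4}$$

**A random sequence of examples.** Now draw $x_1,x_2,\dots$ independently from $\mu$, and fix $w$. Each example is of exactly one of three types:

- borderline, with probability $B(w)$;
- a hidden disagreement, with probability $H(w)$;
- a non-borderline agreement, with the remaining probability.

The point $w$ lies in $\bigcup_c A_{j,c}$ exactly when $x_1,\dots,x_{j-1}$ are of the third type and $x_j$ is of the second. Hence the probability that $w\in\bigcup_{j,c}A_{j,c}$ is
$$\sum_{j\ge1}\big(1-H(w)-B(w)\big)^{j-1}H(w)=\frac{H(w)}{H(w)+B(w)},$$
where both sides vanish if $H(w)=0$. Integrating in $w$ and applying Tonelli's theorem and (4) proves the claim. ∎

*Proof of Theorem 3.1.* Take
$$f(w,x)=\hat y(h_{\theta+\sigma w},x),\qquad g(x)=\hat y(h_\theta,x),\qquad r(w,x)=\frac{|(\theta+\sigma w)^\top x|}{\sigma\|x\|_2}.$$
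Condition (i) follows from the Cauchy–Schwarz inequality. Condition (ii) holds because the prediction at $x$ changes with probability $\Phi(-|\alpha(h,x,y)|/\sigma)\le1/2$. This proves (2).

If $H_t>\eta B_t$, then $H_t/(H_t+B_t)>\eta/(1+\eta)$. Markov's inequality then gives (3).

For equality, take $p=1$, $\theta=0$ and $x$ uniform on $\{-1,1\}$. The model $h$ predicts $1$ at both points. If $|\xi|>t$, then $B_t=0$ and $H_t=1/2$. Otherwise $H_t=0$. The expected ratio is therefore $2\Phi(-t)$. ∎

### A.3 Proof of Lemma 3.2

**Point 1.** Let $x$ be uniform on the standard basis of $\mathbb R^p$, and let every coordinate of $\theta$ equal $\sigma(t+1)$. No example is borderline for $h$. Some prediction changes with probability $1-\Phi(t+1)^p$, and the ratio then equals $1$. Let $p\to\infty$.

**Point 2.** Consider $N$ equally weighted examples with non-private margin $\sigma a>0$ and released margins $\sigma M_i$, where $M_i\sim\mathcal N(a,1)$. Put
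$$u=\mathbf P[|M_i|\le t],\qquad v=\mathbf P[M_i<-t],\qquad N=\lfloor(1-u)/v\rfloor.$$
Choose disjoint events $\Omega_0,\Omega_1,\dots,\Omega_N$ with probabilities $u,v,\dots,v$. Draw $M_i$ from its law conditioned on $[-t,t]$ on $\Omega_0$, conditioned on $(-\infty,-t)$ on $\Omega_i$, and conditioned on $(t,\infty)$ elsewhere. Each $M_i$ has the required law. The ratio equals $1$ on $\Omega_1\cup\dots\cup\Omega_N$, whose probability $Nv\ge1-u-v$ tends to $1$ as $a\to\infty$.

**Point 3.** Let $\theta=0$, and let $x$ be uniform on the standard basis with $p=\lfloor1/\eta\rfloor$. If some $\xi_i<-t$, then $H_t\ge1/p\ge\eta>\eta B_t$. Otherwise $H_t=0$. The first case has probability $1-\Phi(t)^p$. ∎

### A.4 Proof of Theorem 4.1

The sets $G_k(h)$ and $G_k(h^{\rm priv})$ can differ only where the predictions differ. Their non-borderline parts therefore differ in $\mu_k$-measure by at most $H_t(\mu_k)$. The borderline part of $G_k(h)$ has measure between $0$ and $B_t(\mu_k)$. By (1),
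$$F_t^--H_t(\mu_k)\le\mathcal F_k(h,\mathcal D)\le F_t^++H_t(\mu_k).\tag{5}$$
Coverage follows from (3).

The length of the interval is $(1+2\eta)B_t(\mu_k)$. For each example, the released margin has law $\mathcal N(\alpha(h,x,y),\sigma^2)$. Tonelli's theorem gives $\mathbf E[B_t(\mu_k)]=W(t)$. ∎

### A.5 Proofs of Theorem 4.2 and Corollary 4.3

**The population.** Draw $(S,Y,\alpha)$ from the given law. Let $\omega=1$ if the coefficient of the corresponding group is nonnegative, and $\omega=-1$ otherwise. For $M$ larger than the bound on $|\alpha|$, set
$$X=Y\Big(\omega\sqrt{1-\alpha^2/M^2},\ \alpha/M\Big),\qquad\theta_u=(\sigma u,M),\quad u\in\mathbb R.$$
Then $\|X\|_2=1$, and the angular margin under $\theta_u$ is $\alpha+\omega\sigma u\sqrt{1-\alpha^2/M^2}$. In particular, $h=h_{\theta_0}$ realizes the given law.

An example lies in $G_k(h_{\theta_u})$ if $u>U$ and outside it if $u<U$, where
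$$U=-\frac{\omega\alpha}{\sigma\sqrt{1-\alpha^2/M^2}}.$$
Since $U$ has no atom, (1) gives
$$\phi(u):=\mathcal F_k(h_{\theta_u},\mathcal D)=c_k+\mu_k\{U\le u\}.$$
By the probability integral transform, the image of $\mu_k$ under $\phi(U)$ is Lebesgue measure on $[c_k,c_k+\Lambda_k]$.

**The length.** Let $I$ be an audit of level $1-\zeta$. Under $\theta_u$, it contains $\phi(u)$ with probability at least $\Phi(t_\zeta)$. By Lemma A.2, under $\theta_0$ it contains $\phi(u)$ with probability at least $\Phi(t_\zeta-|u|)$. Therefore, under $\theta_0$,
$$\mathbf E|I|=\int_{\mathbb R}\mathbf P[v\in I]\,dv\ge\int\Phi(t_\zeta-|U|)\,d\mu_k .$$
As $M\to\infty$, dominated convergence shows that the right side tends to $\int\Phi(t_\zeta-|\alpha|/\sigma)\,d\mu_k\ge W(t_\zeta)$. This proves Theorem 4.2. ∎

**Upper bound in Corollary 4.3.** Let $Z$ be a standard normal variable. The density assumption gives
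$$W(t)\le\Lambda_k\kappa\sigma\int_{\mathbb R}\mathbf P[|a+Z|\le t]\,da=2t\Lambda_k\kappa\sigma .$$
Write $z=t_\zeta$, and take $\eta=1/z$ and $t=t_{\zeta,\eta}$. Then $\Phi(-t)=\Phi(-z)/(2z+2)$. Since $\Phi(-z-u)\le e^{-zu}\Phi(-z)$ for $u\ge0$, we have $t\le z+\log(2z+2)/z$. For $z\ge1$, it follows that
$$(1+2\eta)t\le z+2+3\log4\le z+7.$$
Theorem 4.1 gives the bound.

**Lower bound in Corollary 4.3.** Apply Theorem 4.2 with $\alpha$ uniform on $[-1/(2\kappa),1/(2\kappa)]$ in every group. Then
$$\frac{\ell^*}{\Lambda_k\kappa\sigma}\ge\int_{|a|\le1/(2\kappa\sigma)}\mathbf P[|a+Z|\le z]\,da,$$
which tends to $2z$ as $\sigma\to0$. Finally, $t_\zeta\sim\sqrt{2\log(1/\zeta)}$ as $\zeta\to0$. ∎

### A.6 Proof of Lemma 5.1

Let $p$ be even, let $x$ be uniform on the standard basis, and let all labels equal $1$. The first $p/2$ basis vectors form group 1 and have $\theta_i=\sigma$. The others form group 2 and have $\theta_i=3\sigma$. Accuracy parity is $\mathcal F_1=\frac12[\mathcal A(\cdot,\mathcal D_1)-\mathcal A(\cdot,\mathcal D_2)]$. It vanishes at $h$, which makes no error.

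A posterior draw has weights $\theta+\sigma\xi+\sigma\xi'$, where $\xi'$ is an independent copy of $\xi$. By the law of large numbers, jointly over $(\xi,\xi')$, its fairness converges in probability to
$$\tfrac12\big[\Phi(1/\sqrt2)-\Phi(3/\sqrt2)\big]<-0.11 .$$
Hence the posterior probability of $\{\mathcal F_1\ge-0.1\}$ tends to $0$ in expectation, and so in probability. ∎

### A.7 Proof of Theorem 5.2

**Disagreement.** We may assume that $\zeta<1/4$. Let $\Delta$ be the disagreement ratio, and let
$$e=\mathbf E_{\mathcal D}\big[\Phi(-|\alpha(h^{\rm priv},X,Y)|/\sigma)\big]>0.$$
For $q\in(0,1/2)$, let $R_q$ be the ratio in (2) at $t=t_q$ and $\mu=\mathcal D$. Then $\mathbf E[R_q]\le2q$. Since $\Delta\le H_{t_q}+B_{t_q}$,
$$B_{t_q}=(1-R_q)(H_{t_q}+B_{t_q})\ge(1-R_q)\Delta .$$
The layer-cake formula gives
$$e=\int_0^{1/2}B_{t_q}\,dq\ge\Delta\int_0^{2\zeta}(1-R_q)\,dq .$$
If $\Delta\ge e/\zeta$, then $\Delta>0$, and this inequality forces $\int_0^{2\zeta}R_q\,dq\ge\zeta$. The integral has expectation at most $4\zeta^2$. By Markov's inequality, the event has probability at most $4\zeta$.

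**Group fairness.** We may assume that $\zeta<1/15$. Set $q=5\zeta/2$ and $t=t_q$. By (3) with $\eta=1/2$, we have
$$H_t(\mu_k)\le B_t(\mu_k)/2\tag{6}$$
with probability at least $1-6q=1-15\zeta$. Fix a release for which (6) holds.

Fix a group $k'$, and let $a=\alpha(h^{\rm priv},X,Y)/\sigma$. Define
$$\psi(v)=\mathbf P_{\mathcal D_{k'}}[a\ge v],\qquad A^-=\mathbf P_{\mathcal D_{k'}}[a>t],\qquad A^+=\mathbf P_{\mathcal D_{k'}}[a\ge-t].$$
Let $Z$ be standard normal. For fixed $a,a'$, the indicators of $\{Z\le a\}$ and $\{Z\le a'\}$ have covariance $\Phi(\min(a,a'))\Phi(-\max(a,a'))$. Hence $\psi(Z)$ has mean $\mathcal E_{k'}$ and variance $\mathcal V_{k'}$.

Put $u_{k'}=(A^+-\mathcal E_{k'})_+$ and $l_{k'}=(\mathcal E_{k'}-A^-)_+$. We have $\psi(Z)\ge A^+$ when $Z<-t$, and $\psi(Z)\le A^-$ when $Z>t$. These events are disjoint and each has probability $q$, so
$$\mathcal V_{k'}\ge q\,(u_{k'}^2+l_{k'}^2).\tag{7}$$
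Moreover, $B_t(\mathcal D_{k'})=A^+-A^-\le u_{k'}+l_{k'}$. The argument for (5) places $\mathcal A(h,\mathcal D_{k'})$ within $H_t(\mathcal D_{k'})$ of $[A^-,A^+]$. Thus
$$|\mathcal A(h,\mathcal D_{k'})-\mathcal E_{k'}|\le\max(u_{k'},l_{k'})+H_t(\mathcal D_{k'}).$$

We sum over the groups with weights $|C_k^{k'}|$. Using (6), the Cauchy–Schwarz inequality and (7) in turn,
$$
\begin{aligned}
|\mathcal F_k(h,\mathcal D)-\mathcal E|
&\le\sum_{k'}|C_k^{k'}|\Big[\tfrac32\max(u_{k'},l_{k'})+\tfrac12\min(u_{k'},l_{k'})\Big]\\
&\le\sum_{k'}|C_k^{k'}|\sqrt{\tfrac52\,(u_{k'}^2+l_{k'}^2)}\\
&\le\sqrt{\frac{5\mathcal V}{2q}}=\sqrt{\mathcal V/\zeta}.\qquad∎
\end{aligned}
$$

### A.8 Proof of Lemma 6.1

For points 1 and 2, apply Theorem A.4 with $r$ equal to the gap between the two largest released scores, divided by $L_x\sigma$. Condition (i) follows from the Lipschitz assumption. It remains to check (ii).

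**Point 1.** Predicting $c\ne g(x)$ requires $(\theta^{\rm priv}_c-\theta^{\rm priv}_{g(x)})^\top x\ge0$. This nondegenerate Gaussian variable has nonpositive mean, so the event has probability at most $1/2$.

**Point 2.** A label other than $g(x)$ is at most as likely as $g(x)$, so its probability is at most $1/2$.

**Point 3.** Condition on $Q$, and apply Theorem 3.1 with noise parameter $\sigma Q$ and threshold $t/Q$. Averaging over $Q$ gives the bound $\mathbf E[2\Phi(-t/Q)]=\mathbf P[|Q\xi_1|>t]$. The noise of Chaudhuri et al. corresponds to $Q^2\sim\chi^2_{p+1}$, by the identity
$$\int_0^\infty v^{-1/2}e^{-v/2-\rho^2/(2v)}\,dv=\sqrt{2\pi}\,e^{-\rho},\qquad \rho\ge0.$$

In all three cases, (5) holds with the same proof. Coverage then follows from Markov's inequality, as in (3). ∎

### A.9 Proof of Lemma 6.2

**Dependence on the noise.** The Hessian of $\widehat{\mathcal L}$ has eigenvalues in $[\lambda,\lambda+1/4]$. The noiseless update is therefore $(1-\beta\lambda)$-Lipschitz. Let $w$ be the concatenation of the noise vectors. By the Cauchy–Schwarz inequality, each $\theta^{(j)}$ is a Lipschitz function of $w$, with squared constant at most
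$$\beta^2\sigma^2\sum_{i\ge0}(1-\beta\lambda)^{2i}\le\frac{\beta\sigma^2}{\lambda}=\bar\sigma^2 .$$
The Gaussian Poincaré inequality then gives $\mathrm{Var}(x^\top\theta^{(j)})\le\bar\sigma^2\|x\|_2^2$ for every $x$.

**Bias.** The third derivative of the logistic loss is bounded in absolute value by $1/(6\sqrt3)<1/10$. Expanding its first derivative around $y_ix_i^\top\mathbf E\theta^{(j)}$ for each $i$, we obtain
$$\big\|\mathbf E\nabla\widehat{\mathcal L}(\theta^{(j)})-\nabla\widehat{\mathcal L}(\mathbf E\theta^{(j)})\big\|_2\le\bar\sigma^2/20 .$$
Let $d_j$ be the distance between $\mathbf E\theta^{(j)}$ and the $j$-th noiseless iterate. Then $d_0=0$ and $d_{j+1}\le(1-\beta\lambda)d_j+\beta\bar\sigma^2/20$. Hence
$$d_T\le\frac{\bar\sigma^2}{20\lambda}=(b-1)\bar\sigma.$$

**Reduction to Theorem A.4.** Define
$$v(w,x)=\hat y(h,x)\,\frac{x^\top\theta^{(T)}}{\bar\sigma\|x\|_2}.$$
This function is $1$-Lipschitz in $w$, has mean at least $1-b$, and has variance at most $1$. Cantelli's inequality gives $\mathbf P[v<-b]\le1/2$.

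Apply Theorem A.4 with $f=\mathbf 1\{v<-b\}$, $g=0$, $r=|v+b|$ and threshold $t-b$. The two masses in that theorem are
$$H=\mu\{v<-t\}=H_t,\qquad B=\mu\{-t\le v\le t-2b\}\le B_t .$$
Therefore $\mathbf E[H_t/(H_t+B_t)]\le\mathbf E[H/(H+B)]\le2\Phi(b-t)$. ∎
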